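\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathsf E}}

\begin{document}

\title{On the Best Possible Rate of Convergence for a Projection of a Multidimensional Birth-Death Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let one coordinate of a multidimensional birth-death process have birth intensities in $[l,L]$ and death intensities in $[m,M]$, where $0<l<L<m\le M$, and let the other intensities be merely bounded. We find the supremum of its exponential rates of convergence over all homogeneous processes. The supremum is approached by transient processes of dimension ten. As the intervals shrink to points $\lambda<\mu$, it tends to $(\mu-\lambda)\ln(\mu/\lambda)$, which is more than four times the rate of the $M/M/1$ queue. If $m<M$ and the intensities may depend on time, the rate of weak ergodicity of the coordinate can be arbitrarily large.
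\end{abstract}

\section{Introduction}

In a multidimensional birth-death process (BDP), often only one coordinate is of interest, such as the length of one queue in a network. Zeifman, Satin, Kiseleva and Korolev \cite{zskk} proposed to study such a projection using only the intervals $[l,L]$ and $[m,M]$ that contain its own birth and death intensities. Its distribution solves a one-dimensional Kolmogorov system with effective intensities in the same intervals. They showed that if $L<m$ and $\alpha_*=l+m-2\sqrt{LM}>0$, then solutions of this system approach each other at rate $\alpha_*$ in a weighted norm.

When the intervals shrink to points $\lambda<\mu$, the number $\alpha_*$ tends to $(\sqrt\mu-\sqrt\lambda)^2$, the exact rate of the $M/M/1$ queue. For one-dimensional processes the same method also gives lower bounds, see \cite{z95,zk}. One might therefore expect that a projection with almost constant intensities cannot converge much faster than the $M/M/1$ queue.

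\smallskip

We show that it can, and we determine how much faster. Let $0<l<L<m\le M$ and
\begin{equation}\label{Gamma}
\Gamma=\Gamma(l,L,m,M)=\ln\frac Ml\cdot\min_{z>M/l}\frac{(z-1)(L-m/z)}{\ln(zl/M)} .
\end{equation}
In Section 2 we prove that no projection converges to a fixed distribution at a rate above $\Gamma$. For reversible ergodic processes the limit is $(\sqrt M-\sqrt l)^2$, which is less than $\Gamma/4$. Sections 3 and 4 contain the main result. For every $R<\Gamma$ there is a homogeneous transient BDP of dimension ten, with bounded intensities, whose projection converges at rate $R$ from \emph{every} initial state. If $m<M$, an inhomogeneous version has a projection that is weakly ergodic at any prescribed rate. Thus the one-dimensional lower bounds have no analogue for projections in terms of $l,L,m,M$ alone.

The closest constructions we know are lifted Markov chains \cite{clp,dhn}, especially the node-clock lifts of Apers, Ticozzi and Sarlette \cite{ats}. These store the starting point and the time, and steer the marginal distribution to a target on a finite graph. We borrow this idea. In their construction the memory is initialized, the clock is exact, and the transition probabilities along edges can be chosen freely. None of this is available here. We also use the spreading-speed argument of Weinberger \cite{w}, and the coupling of intertwined chains due to Diaconis and Fill \cite{df,f}.

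\smallskip

Let $\N=\{0,1,\dots\}$. A $d$-dimensional BDP ${\bf X}(t)=(X_1(t),\dots,X_d(t))$ jumps from $\vu\in\N^d$ to $\vu+{\bf e}_j$ with intensity $\lambda_{j,\vu}(t)$ and, if $u_j>0$, to $\vu-{\bf e}_j$ with intensity $\mu_{j,\vu}(t)$. As in \cite{zskk}, all intensities are nonnegative, measurable and uniformly bounded. The BDP is homogeneous if they do not depend on $t$. Throughout, $0<l<L<m\le M$, and the only further condition is
\begin{equation}\label{box}
l\le\lambda_{1,\vu}(t)\le L,\qquad m\le\mu_{1,\vu}(t)\le M\quad(\text{the latter for }u_1>0).
\end{equation}

Distributions are row vectors, $\|\cdot\|$ is the $l_1$-norm, $|\vu|=\sum_j u_j$, and $\bar p(k)=\sum_{j\ge k}p(j)$ is the tail of $p$. By $\vx^{\vu}(t)$ we denote the distribution of $X_1(t)$ given ${\bf X}(0)=\vu$. We call $X_1$ \emph{weakly ergodic with rate} $R>0$ if
$$\|\vx^{\vu}(t)-\vx^{\vv}(t)\|=O(e^{-Rt})\quad\text{for all }\vu,\vv,$$
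where the constant may depend on $\vu$ and $\vv$.

\section{Lower bounds for a projection of multidimensional BDP}

Put $\psi_{\lambda,\mu}(z)=(z-1)(\lambda-\mu/z)$. Since $\psi_{L,m}(M/l)>0$, the quotient in (\ref{Gamma}) tends to infinity at both ends of its domain. So the minimum exists and is continuous in the parameters.

We have $\psi_{L,m}\ge\psi_{l,M}$ for $z\ge1$. As a function of $\ln z$, the latter is convex and has a zero of slope $M-l$ at $z=M/l$. Hence
\begin{equation}\label{four}
\Gamma\ge(M-l)\ln(M/l)>4(\sqrt M-\sqrt l)^2,
\end{equation}
where the second inequality is $\ln s>2(s-1)/(s+1)$ for $s=\sqrt{M/l}$. If $l,L\to\lambda>0$ and $m,M\to\mu>\lambda$, then
\begin{equation}\label{limit}
\Gamma\to(\mu-\lambda)\ln(\mu/\lambda).
\end{equation}
The lower estimate follows from (\ref{four}). For the upper one, fix $z>\mu/\lambda$ in (\ref{Gamma}), pass to the limit, and let $z\downarrow\mu/\lambda$.

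\smallskip

{\bf 1.} Let (\ref{box}) hold and ${\bf X}(0)=\vu$. By thinning common Poisson processes we can arrange that $X^-(t)\le X_1(t)\le X^+(t)$. Here $X^-$ and $X^+$ are $M/M/1$ queues started at $u_1$, with intensities $(l,M)$ and $(L,m)$ respectively. The tails $G(k)=\Pr(X^+(t)\ge k)$ satisfy $G(0)=1$ and
$$\frac{dG(k)}{dt}=LG(k-1)-(L+m)G(k)+mG(k+1),\qquad k\ge1 .$$
Let $z$ attain the minimum in (\ref{Gamma}). Then $z^{u_1-k}e^{t\psi_{L,m}(z)}$ solves the same system with larger initial and boundary values. The off-diagonal coefficients are nonnegative, so
\begin{equation}\label{chern}
\Pr(X_1(t)\ge k)\le z^{u_1-k}e^{t\psi_{L,m}(z)} .
\end{equation}

Let $\pi$ be a distribution with $\liminf_{t\to\infty}\|\vx^\vu(t)-\pi\|=0$. Comparison with $X^-$ gives $\bar\pi(k)\ge(l/M)^k$. Take the least $k$ for which the right side of (\ref{chern}) is at most $\frac12(l/M)^k$. Then $k\ln(M/l)=\Gamma t+O(1)$ and
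$$\|\vx^\vu(t)-\pi\|\ge2\big(\bar\pi(k)-\Pr(X_1(t)\ge k)\big)\ge(l/M)^k .$$

Now suppose that the BDP is homogeneous, with intensity matrix $Q$. The backward equation reads
$$\frac{d\vx^\vu}{dt}=\sum_{\vv\ne\vu}Q(\vu,\vv)(\vx^\vv-\vx^\vu),$$
and the sum is finite. Thus weak ergodicity with rate $R$ implies that $\vx^\vu(t)$ converges to a distribution with error $O(e^{-Rt})$. This proves the following.

\begin{theorem}\label{t1}
Let a BDP of any dimension satisfy (\ref{box}). For every state $\vu$ and every distribution $\pi$ there is $c>0$ such that
$$\|\vx^\vu(t)-\pi\|\ge ce^{-\Gamma t}\quad\text{for all large }t.$$
If the BDP is homogeneous and $X_1$ is weakly ergodic with rate $R$, then $R\le\Gamma$.
\end{theorem}

{\bf 2.} Assume in addition that the BDP is homogeneous, irreducible, and reversible with respect to a distribution $\varpi$. Let $\pi$ be the first marginal of $\varpi$, and let $X_1$ be weakly ergodic with rate $R$.

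Take a bounded function $f$ of $u_1$ with mean zero. By the above, $e^{tQ}f(\vu)=O(e^{-Rt})$. By the spectral theorem in $L^2(\varpi)$,
$$\varpi(\vu)\,e^{tQ}f(\vu)=\int e^{-st}\sigma_\vu(ds),$$
where $\sigma_\vu$ is the spectral measure of $-Q$ for the pair $(1_{\{\vu\}},f)$. Taking Laplace transforms, we see that $\int(\zeta+s)^{-1}\sigma_\vu(ds)$ extends analytically to ${\rm Re}\,\zeta>-R$. By Stieltjes inversion, $\sigma_\vu$ vanishes on $[0,R)$. Since $\vu$ is arbitrary, $f$ has no spectral component in $[0,R)$. Therefore
\begin{equation}\label{poin}
\sum_j\pi(j)\tilde\lambda_j\big(f(j+1)-f(j)\big)^2\ge R\,{\rm Var}_\pi f .
\end{equation}
Here $\tilde\lambda_j\in[l,L]$ and $\tilde\mu_j\in[m,M]$ denote the $\varpi$-averages of $\lambda_{1,\vu}$ and $\mu_{1,\vu}$ given $u_1=j$. They satisfy $\pi(j)\tilde\lambda_j=\pi(j+1)\tilde\mu_{j+1}$.

Inequality (\ref{poin}) is unchanged if a constant is added to $f$. If $f$ vanishes below $k\ge1$, then ${\rm Var}_\pi f\ge(1-\bar\pi(k))\sum_j\pi(j)f(j)^2$. So the one-dimensional BDP with intensities $\tilde\lambda_j,\tilde\mu_j$, started at $k$, avoids $k-1$ up to time $t$ with probability $O(e^{-R(1-\bar\pi(k))t})$. This probability is at least the tail of the busy period of $X^-$, which equals $\exp\{-(\sqrt M-\sqrt l)^2t+o(t)\}$, see \cite[Chapter III]{a}. Letting $k\to\infty$ gives the next statement.

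\begin{theorem}\label{t2}
Let a homogeneous, irreducible, positive recurrent and reversible BDP satisfy (\ref{box}). If $X_1$ is weakly ergodic with rate $R$, then $R\le(\sqrt M-\sqrt l)^2$. In particular, this holds for every homogeneous BDP with $d=1$ that satisfies (\ref{box}).
\end{theorem}

\section{Bounds on the rate of convergence for a walk with memory}

Here we work in discrete time. We first build a sequence $q_n$ of distributions that converges almost as fast as Theorem \ref{t1} allows. We then show that a walk which remembers the time and one of its past positions can join $q_n$ from any initial condition, with a much smaller error.

Rescaling time, we assume in the constructions that $L+M\le1$. Fix $0<\varepsilon<(L-l)/2$ and put
$$l'=l+\varepsilon,\qquad L'=L-\varepsilon,\qquad\rho=l'/M .$$
Let $K\ge4$ be an even integer and $h=1/K$. It is essential that the constants $V,\sigma,A,J,D$ below depend only on $l,L,m,M,\varepsilon$, and \emph{not on} $K$.

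\smallskip

{\bf 1.} Call a tridiagonal stochastic matrix on $\N$ \emph{admissible} if every up-probability lies in $[hl,hL]$ and every down-probability from a positive state lies in $[hm,hM]$. On $\{0,\dots,b\}$ we use the same definition, except that from $b$ there is no step up and the down-probability may be any number in $[0,hM]$. A sequence of distributions is admissible if each term is obtained from the previous one by an admissible matrix.

For $k\ge1$ put
$$T_{\lambda,\mu}F(k)=h\lambda F(k-1)+(1-h\lambda-h\mu)F(k)+h\mu F(k+1),$$
and let $T_-=T_{l,M}$, $T_+=T_{L,m}$. On $\{0,\dots,b\}$ we read $F(b+1)$ as $0$ in $T_-$ and as $F(b)$ in $T_+$. These operators are linear and preserve order.

For a tridiagonal stochastic $P$, the equality $p_{n+1}=p_nP$ means that
$$\bar p_{n+1}(k)-\bar p_n(k)=p_n(k-1)P(k-1,k)-p_n(k)P(k,k-1),\qquad k\ge1.$$
Each off-diagonal entry of $P$ occurs in just one of these equations. Hence a sequence of distributions is admissible if and only if
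\begin{equation}\label{adm}
T_-\bar p_n(k)\le\bar p_{n+1}(k)\le T_+\bar p_n(k),\qquad k\ge1 .
\end{equation}
In particular, mixtures of admissible sequences are admissible. We call $\bar p_{n+1}-T_-\bar p_n$ and $T_+\bar p_n-\bar p_{n+1}$ the \emph{slacks} of the sequence.

\smallskip

{\bf 2.} Define $q_n$ through its tails $F_n$. Let $q_0$ be the unit mass at $0$, let $F_n(0)=1$, and put
$$F_{n+1}(k)=\min\{\rho^k,\ T_{L',m}F_n(k)\},\qquad k\ge1 .$$
By induction $F_n(k+1)\le\rho F_n(k)$ for $k\ge0$, and $F_n(k)=0$ for $k>n$. So $q_n$ is a distribution on $\{0,\dots,n\}$, and
\begin{equation}\label{haz}
q_n(k)\ge(1-\rho)F_n(k).
\end{equation}
The operator $T_{l',M}$ fixes the sequence $\rho^k$, whence $T_{l',M}F_n\le F_{n+1}\le T_{L',m}F_n$. Thus $(q_n)$ is admissible, and both of its slacks at $k$ are at least
\begin{equation}\label{slack}
\varepsilon h\,q_n(k-1)\ge\varepsilon(1-\rho)hF_n(k-1).
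\end{equation}
Fix admissible matrices $P_n$ with $q_{n+1}=q_nP_n$.

We claim that, with $V=e/\rho$,
\begin{equation}\label{pois}
kF_n(k)\le(1+Vhn)F_n(k-1),\qquad k\ge1 .
\end{equation}
Counting steps up gives $F_n(k)\le z^{-k}e^{hn(z-1)}$ for $z\ge1$. With $z=V$ this shows that $F_n(k)=\rho^k$ is possible only for $k\le Vhn$. Inequality (\ref{pois}) is trivial for $n=0$. Suppose that it holds for $n$. If $F_{n+1}(k-1)=\rho^{k-1}$, then $k\le1+Vh(n+1)$, and the claim for $n+1$ and this $k$ follows. Otherwise $k\ge2$, and $F_{n+1}(k-1)=T_{L',m}F_n(k-1)\ge\frac12F_n(k-1)$. Applying (\ref{pois}) at $k-1$, $k$ and $k+1$, we get
\begin{align*}
kF_{n+1}(k)&\le(1+Vhn)\,T_{L',m}F_n(k-1)+hL'F_n(k-1)\\
&\le(1+Vhn+2h)F_{n+1}(k-1).
\end{align*}
Since $V>2$, the induction is complete.

Let $n\ge K$ and $1\le k\le n$. By (\ref{pois}),
$$F_{n+1}(k)\le F_n(k)+hF_n(k-1)\le\min\{2,(V+2)hn/k\}\,F_n(k-1).$$
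So by (\ref{slack}) both slacks are at least a constant multiple of $(h+k/n)F_{n+1}(k)$. As $h+k/n\le2$, there is $\sigma>0$ such that, for these $n$ and $k$,
\begin{equation}\label{rel}
e^{\sigma(h+k/n)}\,T_-F_n(k)\le F_{n+1}(k)\le e^{-\sigma(h+k/n)}\,T_+F_n(k).
\end{equation}

Next we find how fast the region where $F_n(k)=\rho^k$ grows. Put
$$g(z)=1+h\psi_{L',m}(z),\qquad g_0=g(1/\rho)>1,\qquad w_*=\inf_{z>1/\rho}\frac{\ln g(z)}{\ln(z\rho)}\in(0,1].$$
Let $f_n(k)=\rho^{-k}F_n(k)$ for $k\ge0$, and $f_n(k)=1$ for $k<0$. Then
\begin{equation}\label{kpp}
f_{n+1}(k)\ge\min\{1,\ g_0\,\E f_n(k-\xi)\},\qquad k\in{\mathbb Z},
\end{equation}
where $\xi\in\{-1,0,1\}$ is the random variable with $\E(z\rho)^\xi=g(z)/g_0$. Let $S_j$ be a sum of $j$ independent copies of $\xi$, and let $0<w<w_*$. By Cram\'er's theorem,
$$\lim_{j\to\infty}\frac1j\ln\big(g_0^j\Pr(S_j\ge wj)\big)=\inf_{z\ge1/\rho}\big(\ln g(z)-w\ln(z\rho)\big)\ge\Big(1-\frac w{w_*}\Big)\ln g_0>0.$$
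Fix $j\ge1$ with $g_0^j\Pr(S_j\ge wj)\ge1$.

Suppose that $f_n\ge g_0^{-j}$ on $(-\infty,k_0]$. We iterate (\ref{kpp}) $j$ times, starting from the minorant $g_0^{-j}1_{\{k\le k_0\}}$. These iterates never exceed $1$, so $f_{n+j}(k)\ge\Pr(S_j\ge k-k_0)$. Hence $f_{n+j}\ge g_0^{-j}$ on $(-\infty,k_0+\lceil wj\rceil]$. By induction, $f_{sj}(k)\ge g_0^{-j}$ for $k\le wsj$ and all $s\in\N$. After $i$ further steps, where $j\le i<2j$, inequality (\ref{kpp}) gives $f_{sj+i}(k)=1$ for $k\le wsj-i$. Thus $F_n(k)=\rho^k$ for $0\le k\le wn-4j$. For the geometric distribution $q_\infty(k)=(1-\rho)\rho^k$ we obtain
$$\|q_n-q_\infty\|=O(\rho^{wn}).$$

Finally, let $v=\Gamma(l',L',m,M)/\ln(1/\rho)$. As $K\to\infty$, the function $K\ln g(z)$ increases to $\psi_{L',m}(z)$, and the ratio of the two tends to $1$ uniformly on bounded subsets of $[1/\rho,\infty)$. For a fixed $K>v$, and hence for all larger $K$ at once, $K\ln g(z)/\ln(z\rho)>v$ when $z$ is large. Therefore $\liminf_{K\to\infty}Kw_*\ge v$, and we have the following.

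\begin{lemma}\label{l1}
If $0<R'<\Gamma(l',L',m,M)$, then for every sufficiently large $K$ we have $\|q_n-q_\infty\|=O(e^{-R'hn})$ as $n\to\infty$.
\end{lemma}

{\bf 3.} We now steer other distributions onto $q_n$, ignoring very high levels. Fix an integer $a\ge1$ and put $N=Ka$, $b=N/2$. The \emph{cut} $\hat p$ of a distribution $p$ is its image under $k\mapsto\min(k,b)$. The cut preserves tails on $\{0,\dots,b\}$. By our convention at $b$, the sequence $\hat q_n$ is admissible, and its slacks still satisfy the lower bound (\ref{slack}).

Call a distribution $p$ on $\{0,\dots,b\}$ \emph{reachable at time} $n\ge N$ if it arises as follows. Start from a point $i\le a$ at time $a$, make admissible steps on $\N$ until time $N$, apply the cut, and make admissible steps on $\{0,\dots,b\}$ until time $n$. For such $p$,
\begin{equation}\label{crude}
e^{-2hn}(l/2)^k\le\Big(\frac k{hn}\Big)^k\bar p(k)\le e^{2k},\qquad1\le k\le b .
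\end{equation}
To see this, drive the $n'=n-a\ge n/2$ steps by independent uniform variables on $[0,1]$, with small values giving steps up and large values giving steps down. If exactly $k$ of them are below $hl$ and none is above $1-hM$, the walk ends at a level $\ge k$. Hence $\bar p(k)\ge\binom{n'}k(hl)^k(1-h)^n$, which gives the left inequality. Counting steps up and using $i\le hn$, we get
$$\bar p(k)\le z^{i-k}e^{hn(z-1)}\le z^{-k}e^{2hn(z-1)},\qquad z\ge1.$$
The choice $z=1+k/(hn)$ gives the right inequality. The same proof, with $i=0$ and $n'=n$, shows that (\ref{crude}) also holds for $F_n$.

Let $p$ be reachable at time $n_0$. Define distributions $s_n$ on $\{0,\dots,b\}$ by $s_{n_0}=p$ and
\begin{equation}\label{med}
\bar s_{n+1}(k)={\rm median}\,\{T_-\bar s_n(k),\ F_{n+1}(k),\ T_+\bar s_n(k)\},\qquad1\le k\le b .
\end{equation}
The median of three nonincreasing sequences with values in $[0,1]$ is again such a sequence. So $s_n$ is well defined, and it is admissible by (\ref{adm}). Suppose that, for some $\alpha,\beta\ge0$,
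\begin{equation}\label{bar}
\big|\ln\big(\bar s_n(k)/F_n(k)\big)\big|\le\alpha+\beta k,\qquad0\le k\le b .
\end{equation}
Write $T_\pm F_n$ for the values on $\N$, and note that $F_n(k+1)\le T_\pm F_n(k)$. For $1\le k\le b$ we obtain
\begin{align*}
T_-\bar s_n(k)&\le e^{\alpha+\beta k}\big(1+h(e^\beta-1)\big)\,T_-F_n(k),\\
T_+\bar s_n(k)&\ge e^{-\alpha-\beta k}\big(1-h(1-e^{-\beta})\big)\,T_+F_n(k).
\end{align*}
Moreover, $1-h(1-e^{-\beta})\ge e^{-h\beta}\ge e^{-h(e^\beta-1)}$. By (\ref{rel}) and (\ref{med}), inequality (\ref{bar}) then holds at time $n+1$ with $\alpha$ and $\beta$ replaced by
$$\big(\alpha+h(e^\beta-1)-\sigma h\big)_+\qquad\text{and}\qquad(\beta-\sigma/n)_+ .$$

By (\ref{crude}), at time $n_0$ we may take $\beta=\beta_0:=2+\ln(2/l)$ and $\alpha=2hn_0$. At time $n_1=\lceil e^{\beta_0/\sigma}\rceil n_0$ we then have $\beta=0$ and $\alpha\le2e^{\beta_0}hn_1$. From then on $\alpha$ decreases by $\sigma h$ per step until it vanishes. So $\alpha=\beta=0$ at time $An_0$, where $A=\lceil e^{\beta_0/\sigma}\rceil(1+\lceil2e^{\beta_0}/\sigma\rceil)$.

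We also need a bound for mixtures. Let $G_{n_0}=\bar p$ and $G_{n+1}=T_-G_n$, with $G_n(0)=1$. From (\ref{med}) and $T_-F_n\le F_{n+1}$ it follows by induction that $\bar s_n\le F_n+G_n$. Here $G_n$ is affine in $p$, and $G_n\le F_n$ when $p=\hat q_{n_0}$. We have proved the following.

\begin{lemma}\label{l2}
Let $p^i$, $0\le i\le a$, be reachable at time $n_0\ge N$, and let $\sum_iq_a(i)p^i=\hat q_{n_0}$. Then there are admissible sequences $s^i_n$, $n_0\le n\le An_0$, on $\{0,\dots,b\}$ such that
$$s^i_{n_0}=p^i,\qquad s^i_{An_0}=\hat q_{An_0},\qquad\sum_iq_a(i)\,\bar s^{\,i}_n\le2F_n .$$
\end{lemma}

{\bf 4.} The steering must also preserve the mixture $\hat q_n$ at all intermediate times. Otherwise it would destroy the accuracy already gained. We therefore steer a small part of the mass at a time, and let the rest compensate. Put $J=\lceil2/(\varepsilon(1-\rho))\rceil$ and $D=2A^J$.

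Start from $i\le a$ at time $a$, use the matrices $P_n$ until time $N$, and apply the cut. We continue by admissible sequences $r_n^i$ on $\{0,\dots,b\}$, constructed in rounds $j=0,\dots,J-1$. Round $j$ lasts from $n_0=A^jN$ to $An_0$. The induction hypothesis is that
\begin{equation}\label{ind}
r^i_{n_0}=\frac jJ\,\hat q_{n_0}+\frac{J-j}J\,p^i,\qquad\sum_iq_a(i)p^i=\hat q_{n_0},
\end{equation}
with all $p^i$ reachable at time $n_0$. It holds for $j=0$.

Take $s^i_n$ from Lemma \ref{l2} and put
$$s_n=\sum_iq_a(i)s_n^i,\qquad c_n=\frac{J\hat q_n-s_n}{J-1}.$$
By (\ref{haz}) and $s_n(k)\le2F_n(k)$, each $c_n$ is a distribution. The two slacks of $s_n$ are nonnegative, and their sum is
$$(T_+-T_-)\bar s_n(k)\le h\bar s_n(k-1)\le2hF_n(k-1).$$
Slacks are linear in the sequence. So by (\ref{slack}) and the choice of $J$, the sequence $c_n$ is admissible. Choose admissible matrices generating it, and let $C_n$ be their product from time $n_0$ to time $n$. Note that $c_n=\hat q_n$ at both ends of the round. Define
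$$r_n^i=\frac1J\,s_n^i+\frac jJ\,c_n+\frac{J-1-j}J\,p^iC_n .$$
This is a mixture of admissible sequences, and it starts from the distribution in (\ref{ind}). Throughout the round,
$$\sum_iq_a(i)r^i_n=\frac1J\,s_n+\frac{J-1}J\,c_n=\hat q_n .$$
At time $An_0$ we get (\ref{ind}) for $j+1$, with $p^iC_{An_0}$ in place of $p^i$. After the last round, at time $DN/2$, we have $r^i_{DN/2}=\hat q_{DN/2}$ for every $i$.

It remains to remove the cut. For $N\le n<DN/2$ take an admissible matrix carrying $r_n^i$ to $r^i_{n+1}$. Keep its rows $k<b$, and complete it with the rows $k\ge b$ of $P_n$. Call the result $P_n^i$. For the other $n$ put $P_n^i=P_n$.

The walks with and without the cut can be coupled so that they agree until level $b$ is reached. Reaching it takes at least $b-a\ge N/4$ steps up. The probability that this happens by time $DN/2$ is at most
$$2^{DN}h^{N/4}=\big(2^DK^{-1/4}\big)^{Ka}=:\eta(a).$$
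In the same way $F_n(b)\le\eta(a)$ for $n\le DN/2$. After time $DN/2$, the common matrices $P_n$ do not increase distances. This gives the next lemma.

\begin{lemma}\label{l3}
For every $a\ge1$ there are admissible matrices $P_n^i$ on $\N$, where $0\le i\le a$ and $a\le n<DKa$, with the following properties. First, $P_n^i=P_n$ for $n\ge DKa/2$. Second, the distributions $p^i_n$ of the walk that starts from $i$ at time $a$ and uses these matrices satisfy
$$\Big\|\sum_iq_a(i)p_n^i-q_n\Big\|\le4\eta(a)\quad(a\le n\le DKa),\qquad\|p^i_{DKa}-q_{DKa}\|\le4\eta(a).$$
\end{lemma}

{\bf 5.} We apply Lemma \ref{l3} on the successive intervals $[a_s,a_{s+1}]$, where $a_s=(DK)^s$, and store the necessary data in nine counters. Index the coordinates of $y\in\N^9$ by pairs $\iota=(\iota_1,\iota_2)\in\{-1,0,1\}^2$, and put
$$\xi_1(y)=\sum_\iota\iota_1y_\iota,\qquad\xi_2(y)=\sum_\iota\iota_2y_\iota,\qquad H(y)=|\xi_1(y)| .$$
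The \emph{clock} is $n=|y|$. The \emph{height} $H$ is the position of the walk, and $H-\xi_2$ will be the remembered position.

A step from $y$ with $a_s\le n<a_{s+1}$ is made as follows.
\begin{itemize}
\item If $n<a_{s+1}/2$ and $i=H-\xi_2\in[0,a_s]$, draw the height increment $\Delta$ from row $H$ of $P_n^i$. Otherwise draw it from row $H$ of $P_n$.
\item Put $\iota_1=\Delta$ if $\xi_1\ge0$, and $\iota_1=-\Delta$ otherwise.
\item Put $\iota_2=\Delta$ if $n<a_{s+1}/2$, and $\iota_2=-{\rm sgn}\,\xi_2$ otherwise.
\item Increase $y_\iota$ by one.
\end{itemize}
For $y=0$ use $P_0$ and $\iota=(\Delta,0)$. This defines a homogeneous Markov chain on $\N^9$, which we call the \emph{counter chain}. Each step increases the clock by $1$ and the height by $\Delta$. Let $\nu_n^y$ be the distribution of the height when the clock shows $n\ge|y|$, given the initial state $y$.

Suppose that $s\ge1$ and $|y|\le a_s/2$. Both $H$ and $|\xi_2|$ are always bounded by the clock. Hence $\xi_2=0$ and $H\le a_s$ when the clock shows $a_s$. After that, $H-\xi_2$ keeps this value of the height until the clock shows $a_{s+1}/2$. So the height follows the walk of Lemma \ref{l3} on $[a_s,a_{s+1}]$, and likewise on all later intervals.

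Let $K$ be so large that
$$\kappa:=D^{-2}\big(\tfrac14\ln K-D\ln2\big)>0 .$$
Use the second estimate of Lemma \ref{l3} on $[a_s,a_{s+1}]$ and the first one on $[a_{s+1},a_{s+2}]$. For $a_{s+1}\le n\le a_{s+2}$ we have $Ka_s\ge hn/D^2$, and so
$$\|\nu^y_n-q_n\|\le4\eta(a_s)+4\eta(a_{s+1})\le8e^{-\kappa hn}.$$
This covers all $n\ge2(DK)^2(|y|+1)$. For smaller $n$ we use the trivial bound $2$. Since $D$ does not depend on $K$, we arrive at the following statement.

\begin{lemma}\label{l4}
For every large $K$ there is $\theta=\theta(K)\ge2$ such that
$$\|\nu_n^y-q_n\|\le\theta^{|y|+1}e^{-\kappa hn}\qquad\text{for all }y\in\N^9,\ n\ge|y|.$$
Moreover, $\kappa\to\infty$ as $K\to\infty$.
\end{lemma}

\section{Sharpness of the bound for a projection of multidimensional BDP}

Fix $0\le\delta\le\frac12$. Let $Y(t)$ make the steps of the counter chain in continuous time, with intensity $(1+\delta)K$ if $|Y(t)|<Kt$ and $(1-\delta)K$ otherwise. For $\delta=0$ this process is homogeneous. Denote its intensity matrix by $B_t$. The total intensities of the jumps that raise and lower the height are denoted by $\lambda(y,t)$ and $\mu(y,t)$. They lie in $[(1-\delta)l,(1+\delta)L]$ and $[(1-\delta)m,(1+\delta)M]$ respectively, except that $\mu(y,t)=0$ if $H(y)=0$.

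The jump times are independent of the sequence of steps. Hence, given $Y(s)=y$, the distribution of $H(Y(t))$ is
$$\nu^{y,s}(t)=\E\,\nu^y_{|Y(t)|}.$$
Below we shall verify estimates of the form
\begin{equation}\label{star}
\|\nu^{y,s}(t)-\nu^*(t)\|\le C\theta^{|y|}e^{\omega s}e^{-Rt},\qquad y\in\N^9,\ 0\le s\le t,
\end{equation}
with some distributions $\nu^*(t)$ and constants $C,\omega$.

\smallskip

{\bf 1.} The height is not a coordinate of $Y$. We cannot simply add it as one, because two coordinates of a BDP never jump together. We now show how to pass from (\ref{star}) to a true coordinate without loss in the rate.

Let $0<r<1$ and $\phi(j)=\frac{1-r}{1+r}\,r^{|j|}$, $j\in\mathbb Z$. Let $\Lambda_i$ be the distribution of $\max(i+\zeta,0)$, where $\zeta$ has distribution $\phi$. Thus $\Lambda_i(k)=\phi(k-i)$ for $k\ge1$, and $\Lambda_i(0)=\phi(-i)/(1-r)$. Define a BDP on $\N\times\N^9$ by the following intensities at the state $(k,y)$, where $i=H(y)$:
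\begin{align*}
k\to k+1:&\quad\big(\lambda(y,t)+mr1_{\{i=0\}}\big)\big(1-r1_{\{k=0\}}\big),\\
k\to k-1:&\quad\mu(y,t)+m1_{\{i=0\}}\qquad(k\ge1),\\
y\to y':&\quad B_t(y,y')\frac{\Lambda_{H(y')}(k)}{\Lambda_i(k)}=B_t(y,y')\,r^{|k-H(y')|-|k-i|}.
\end{align*}
These intensities are bounded. Let $Q_t$ be the intensity matrix, and let $G_{y,t}$ be the intensity matrix of the jumps of $k$ for fixed $y$. Then
\begin{equation}\label{flux}
\Lambda_iG_{y,t}=\sum_{y'\ne y}B_t(y,y')\big(\Lambda_{H(y')}-\Lambda_i\big).
\end{equation}
Indeed, both sides have total mass zero, and for every $k\ge0$ both have the tail $\lambda(y,t)\phi(k-i)-\mu(y,t)\phi(k+1-i)$ at $k+1$.

For a signed measure $\alpha$ on $\N^9$ put $(\alpha\Lambda)(k,y)=\alpha(y)\Lambda_{H(y)}(k)$. The value of $(\alpha\Lambda)Q_t$ at $(k,y)$ is
$$\alpha(y)(\Lambda_iG_{y,t})(k)+\sum_{y'\ne y}\alpha(y')B_t(y',y)\Lambda_i(k)-\alpha(y)\sum_{y'\ne y}B_t(y,y')\Lambda_{H(y')}(k).$$
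By (\ref{flux}) this gives
\begin{equation}\label{int}
(\alpha\Lambda)Q_t=(\alpha B_t)\Lambda .
\end{equation}

To treat arbitrary initial states we use the norm $\|p\|_W=\sum|p|W$, where
$$W(k,y)=\theta^{|y|+2|k-H(y)|}.$$
The operators $Q_t$ are uniformly bounded in this norm and piecewise constant in $t$. Suppose that $k\ne H(y)$. The jumps of $y$ that move the height towards $k$ have total intensity at least $l/(2r)$, and they multiply $W$ by $\theta^{-1}\le\frac12$. All other jumps have total intensity at most $2K+3$, and they multiply $W$ by at most $\theta^3$. Hence
\begin{equation}\label{drift}
Q_tW\le-\beta_*W\ \text{ on }\{k\ne H(y)\},\qquad\beta_*=\frac l{4r}-(2K+3)\theta^3 .
\end{equation}
Take $r$ so small that $\beta_*>\max(\omega,R)$ and, for all $i$,
\begin{equation}\label{small}
\sum_{k\ne i}\theta^{2|k-i|}\Lambda_i(k)\le\tfrac12\le\Lambda_i(i).
\end{equation}

Define linear maps $U$ and $\Pi$ by
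$$(pU)(y)=\frac{p(H(y),y)}{\Lambda_{H(y)}(H(y))},\qquad p\Pi=p-(pU)\Lambda .$$
Then $(\alpha\Lambda)U=\alpha$ and $(\alpha\Lambda)\Pi=0$, and $\Pi$ is a projection onto the measures that vanish on $\{k=H(y)\}$. Applying (\ref{small}) to unit masses, we get
$$\|p\Pi\|_W\le\|p\|_W,\qquad\sum_y\theta^{|y|}|(pU)(y)|\le2\|p\|_W.$$

Let $p(t)$ be the distribution of the BDP started at $\vu$. Write $p=\alpha\Lambda+v$, where $\alpha=pU$ and $v=p\Pi$. By (\ref{int}),
$$\frac{dv}{dt}=vQ_t\Pi,\qquad\frac{d\alpha}{dt}=\alpha B_t+f,\qquad f=vQ_tU .$$
We bound $v$ by the logarithmic norm method of \cite{z95,zskk}. For small $\tau>0$ the matrix $I+\tau Q_t$ is nonnegative, so by (\ref{drift})
$$\|v+\tau vQ_t\Pi\|_W=\|v(I+\tau Q_t)\Pi\|_W\le\sum|v|(W+\tau Q_tW)\le(1-\tau\beta_*)\|v\|_W .$$
Therefore, for some constant $C'$,
$$\|v(t)\|_W\le W(\vu)e^{-\beta_*t},\qquad\sum_y\theta^{|y|}|f(t,y)|\le C'W(\vu)e^{-\beta_*t}.$$

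By variation of constants, the image of $\alpha(t)$ under $H$ equals
$$\sum_y\alpha(0,y)\nu^{y,0}(t)+\int_0^t\sum_yf(s,y)\nu^{y,s}(t)\,ds .$$
By (\ref{star}) and $\beta_*>\omega$, it differs by $O(W(\vu)e^{-Rt})$ from $\nu^*(t)$ multiplied by the total mass of $\alpha(t)$. That mass is $1-\sum v(t)=1+O(W(\vu)e^{-\beta_*t})$. Now $\vx^\vu(t)$ is obtained by mixing the $\Lambda_i$ with this image and adding the first marginal of $v(t)$. Since $W(\vu)\le\theta^{3|\vu|}$, we obtain the following.

\begin{lemma}\label{l5}
Let (\ref{star}) hold. For every sufficiently small $r$ there is $C''$ such that the above BDP satisfies
$$\Big\|\vx^\vu(t)-\sum_i\nu^*(t)(i)\,\Lambda_i\Big\|\le C''\theta^{3|\vu|}e^{-Rt},\qquad\vu\in\N^{10},\ t\ge0 .$$
Its first coordinate has birth intensities in $[(1-r)(1-\delta)l,\,(1+\delta)L+mr]$ and death intensities in $[(1-\delta)m,\,(1+\delta)M]$.
\end{lemma}

{\bf 2.} Let $\delta=0$ and $0<R<R'<\Gamma$. Choose $\varepsilon$ with $\Gamma(l',L',m,M)>R'$. Then choose $K$ so large that Lemma \ref{l1} applies, $\kappa\ge R'$, and $K(1-e^{-R'/K})\ge R$. By Lemmas \ref{l1} and \ref{l4},
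$$\|\nu_n^y-q_\infty\|\le C\theta^{|y|}e^{-R'hn}.$$
The increment $|Y(t)|-|Y(s)|$ is Poisson with mean $K(t-s)$, so $\E e^{-R'h|Y(t)|}\le e^{-R(t-s)}$. Thus (\ref{star}) holds with $\nu^*(t)=q_\infty$ and $\omega=R$, and Lemma \ref{l5} applies.

That lemma enlarges the interval of birth intensities by $O(r)$. To meet (\ref{box}) exactly, we run the construction for a slightly smaller interval inside $(l,L)$, and choose $r$ last. This is possible because $\Gamma$ is continuous. We have proved our main result.

\begin{theorem}\label{t3}
Let $0<l<L<m\le M$ and $0<R<\Gamma$. There exist a homogeneous BDP on $\N^{10}$ with bounded intensities satisfying (\ref{box}), a distribution $\pi$, and a constant $C$ such that
$$\|\vx^\vu(t)-\pi\|\le C^{1+|\vu|}e^{-Rt}\qquad\text{for all }\vu\in\N^{10},\ t\ge0 .$$
Consequently, by Theorem \ref{t1}, $\Gamma$ is the supremum of the rates of weak ergodicity of $X_1$ over all homogeneous BDPs satisfying (\ref{box}).
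\end{theorem}

{\bf 3.} Now let $\delta>0$, and let $R>0$ be arbitrary. Denote by $n^*(t)$ the clock started from $0$ at time $0$, and put $\nu^*(t)=\E q_{n^*(t)}$. By Lemma \ref{l4}, given $Y(s)=y$,
\begin{equation}\label{two}
\|\nu^{y,s}(t)-\nu^*(t)\|\le\theta^{|y|+1}\E e^{-\kappa h|Y(t)|}+\big\|{\rm Law}\,|Y(t)|-{\rm Law}\,n^*(t)\big\| .
\end{equation}
The expectation is at most $\exp\{-(1-\delta)K(1-e^{-\kappa/K})(t-s)\}$, and $K(1-e^{-\kappa/K})\to\infty$ as $K\to\infty$.

For the last term, note that $Z_j=|Y(jh)|-j$ is a homogeneous Markov chain on $\mathbb Z$ whose transition probabilities depend only on $\delta$. It is irreducible and aperiodic. The variable $Z_{j+1}-Z_j+1$ is nonnegative and is dominated by a Poisson variable with mean $1+\delta$. It tends to this Poisson law as $Z_j\to-\infty$, and it is Poisson with mean $1-\delta$ if $Z_j\ge1$. Hence, for a small $c\in(0,\ln2)$ and some $\gamma<1$,
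$$\E\big(e^{c|Z_{j+1}|}\mid Z_j\big)\le\gamma e^{c|Z_j|}$$
outside a finite set, and the left side is always finite. By the geometric drift theorem \cite[Theorem 15.0.1]{mt}, the $j$-step distribution from a state $Z$ is within $C_0e^{c|Z|-c'j}$ of the stationary one. Here $C_0$, $c$ and $c'>0$ depend only on $\delta$.

Apply this to $|Y|$ from step $\lceil Ks\rceil$ to step $\lfloor Kt\rfloor$, and to $n^*$ from step $0$. The last term in (\ref{two}) is then at most a constant times
$$2^{|y|}e^{(c+c')Ks}e^{-c'Kt}.$$
This bound is trivial if $\lfloor Kt\rfloor<\lceil Ks\rceil$. So (\ref{star}) holds for large $K$, and Lemma \ref{l5} applies. If $m<M$, we meet (\ref{box}) by starting from smaller intervals inside $(l,L)$ and $(m,M)$, and choosing $\delta$, $K$ and $r$ in this order.

\begin{theorem}\label{t4}
Let $0<l<L<m<M$. For every $R>0$ there exist an inhomogeneous BDP on $\N^{10}$ with bounded intensities satisfying (\ref{box}) and a constant $C$ such that
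$$\|\vx^\vu(t)-\vx^\vv(t)\|\le C^{1+|\vu|+|\vv|}e^{-Rt}\qquad\text{for all }\vu,\vv\in\N^{10},\ t\ge0 .$$
\end{theorem}

\begin{remark}\rm
Consider a queue with service intensity $4$ and arrival intensity in $[1,L]$, where $L>1$ is arbitrarily close to $1$. Then $\alpha_*<1$, and Theorem \ref{t2} allows rates up to $1$. By Theorem \ref{t3} and (\ref{four}), feedback on the arrival intensity alone achieves every rate below $3\ln4\approx4.16$. By Theorem \ref{t1} and (\ref{limit}), this number is the best possible as $L\downarrow1$.
\end{remark}

\begin{remark}\rm
The estimate in \cite{zskk} compares two solutions of one reduced system. The effective intensities depend on the initial state, so $\vx^\vu$ and $\vx^\vv$ generally solve different systems. Our examples use this dependence to speed up convergence. It can also prevent weak ergodicity: let $X_2$ be constant, and let $\lambda_{1,\vu}$ equal $l$ or $L$ according to the parity of $u_2$, with $\mu_{1,\vu}=m$.
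\end{remark}

\begin{remark}\rm
In Theorems \ref{t3} and \ref{t4} the nine auxiliary coordinates only increase, so the whole process is transient. The bound on their intensities depends on $R$ and on the intervals. We do not know whether $\Gamma$ can be approached by positive recurrent processes or in dimensions $2\le d\le9$, nor whether the rate $\Gamma$ itself is attained.
\end{remark}

\end{document}
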